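# Almost everywhere convergence of the generalised Oja subspace iteration with safeguarded exact line search

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Webers and Manton generalised the Oja subspace flow to indefinite symmetric matrices, conjectured that their flow converges to the minor subspace, and discretised it by steepest descent with exact line search. This paper proves the conjectured behaviour for the discrete iteration as well as for the flow, provided the exact steps pass an Armijo test. The first local minimiser along the search line always passes it. The matrix may be any symmetric matrix other than a multiple of the identity. The positive penalty parameter must exceed the $p$th smallest eigenvalue and must not be an eigenvalue. Almost every initial matrix then leads to linear convergence to a basis of a $p$-dimensional minor subspace. If there is also an eigenvalue gap, and finitely many further parameter values are excluded, then convergence is almost never superlinear, and the range of the asymptotic convergence factor is determined exactly.**

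*Keywords*— **Minor subspace, Oja flow, Exact line search, Morse-Bott functions, Saddle points, Convergence rate**

## I. INTRODUCTION

Many methods in signal processing require a minor subspace of a symmetric matrix $C\in\mathbb R^{n\times n}$, that is, a $p$-dimensional invariant subspace belonging to its $p$ smallest eigenvalues. Starting from the minor component flow of [2], Webers and Manton [1] proposed to compute it by minimising

$$f(X)=\tfrac12\operatorname{tr}\{X^TCX\}+\tfrac{\mu}{4}\|I-X^TX\|^2,\qquad X\in\mathbb R^{n\times p},\tag{1}$$

along the negative gradient flow

$$\dot X=-CX+\mu X(I-X^TX).\tag{2}$$

They determined the local minima when the eigenvalues of $C$ are distinct. They also showed that a linear change of coordinates turns Oja's flow [3]

$$\dot Z=(I-ZZ^T)AZ,\qquad A=A^T>0,\tag{3}$$

into a special case of (2). Generic convergence of (2) to a basis of the minor subspace was left as a conjecture.

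The continuous time theory is now well developed. Oja's flow is analysed in [4] for positive definite matrices and in [5] for general square matrices. Limits and rates for a rescaled form of (2) are given in [6]. The cost (1) was studied again in [7] under the name of trace-penalty minimisation, and gradient descent with small constant steps is treated in [8] for the positive semidefinite case.

The computations in [1], however, use exact line search, which here amounts to solving one scalar cubic equation per step. Saddle avoidance theorems for constant steps [9] or modified backtracking [10] do not cover this method, because its iteration map is not smooth at critical points and is not known in advance to have a nonsingular Jacobian anywhere. The classical description of its asymptotic rate [11]–[14] concerns quadratic cost functions.

The main result of this paper is that steepest descent with exact steps has the property conjectured for (2). The steps must pass an Armijo test, $C$ must not be a multiple of the identity, and $\mu>0$ must not be an eigenvalue of $C$. Theorem 1 then gives linear convergence to a global minimiser from almost every initial matrix, of any size. Repeated eigenvalues are allowed. The limit spans a minor subspace when $\mu$ exceeds the $p$th smallest eigenvalue.

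In the latter case, given an eigenvalue gap and excluding finitely many more values of $\mu$, Theorem 2 shows that the asymptotic convergence factor exists almost everywhere, is positive, and lies in an explicit interval which cannot be reduced.

Two properties specific to (1) make these results possible. An exact step never maps a set of positive measure into a null set (Proposition 2), and a quadratically convergent sequence cannot keep switching between the two parts of the Hessian spectrum (Lemma 5).

## II. COST FUNCTION

### A. Assumptions and scaling

Let $1\le p\le n$ and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $C$. Matrix space carries the Frobenius inner product and norm. A null set is a set of Lebesgue measure zero. Three standing assumptions are needed.

A1. $\mu>0$.

A2. $C$ is symmetric and is not a multiple of the identity.

A3. $\mu$ is not an eigenvalue of $C$.

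Put $A=\mu I-C$. This matrix is invertible but may be indefinite. It is convenient to work with the following cost, gradient and Hessian:

$$\begin{aligned}F(X)&=\tfrac14\|XX^T-A\|^2,\qquad G(X)=(XX^T-A)X,\\ H(X)\xi&=(XX^T-A)\xi+\xi X^TX+X\xi^TX.\end{aligned}\tag{4}$$

Since $F(\sqrt\mu X)-\mu f(X)$ is constant, rescaling by $\sqrt\mu$ identifies the two problems. It preserves step sizes, Hessian eigenvalues and ratios of cost differences. All proofs use $F$, whose sublevel sets are compact.

### B. Critical points

The next proposition extends the calculation in [1] to repeated eigenvalues (see also [7]) and verifies the Morse-Bott property asked for in [1].

*Proposition 1:*

(a) The critical set is a finite union of orbits of the compact group of maps $X\mapsto QXV$, where $Q,V$ are orthogonal and $QA=AQ$. At each critical point, the kernel of the Hessian is the tangent space of the orbit.

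(b) Every critical point either is a global minimiser or has a negative Hessian eigenvalue. The minimisers form one orbit. If $\lambda_p<\mu$, their columns form bases of minor subspaces.

*Proof:* Write a critical point of rank $q$ in singular value form, $X=\sum_{i\le q}\sqrt{s_i}\,u_iv_i^T$. The equation $G(X)=0$ says that $Au_i=s_iu_i$. Hence the multiset of the $s_i$ determines the orbit, and there are finitely many orbits.

Complete the $u_i$ to an orthonormal eigenbasis with $Au_j=t_ju_j$ for $j>q$. Complete the $v_i$ to an orthonormal basis and set $s_i=0$ for $q<i\le p$. By (4), the Hessian splits into the following blocks.

| Invariant subspace | Indices | Eigenvalues |
|---|---|---|
| $\operatorname{span}\{u_iv_i^T\}$ | $i\le q$ | $2s_i$ |
| $\operatorname{span}\{u_jv_i^T,u_iv_j^T\}$ | $i<j\le q$ | $0,\ s_i+s_j$ |
| $\operatorname{span}\{u_jv_i^T\}$ | $j\le q<i$ | $0$ |
| $\operatorname{span}\{u_jv_i^T\}$ | $j>q,\ i\le p$ | $s_i-t_j$ |

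The null vectors in the second and third rows are $X(v_jv_i^T-v_iv_j^T)$. A zero in the last row requires $s_i=t_j$, so $i\le q$ by A3. Its null vector is $(u_ju_i^T-u_iu_j^T)X$, where the skew-symmetric factor commutes with $A$. All these vectors are tangent to the orbit. Conversely, tangent vectors lie in the kernel because $G$ vanishes on the orbit. This proves (a).

Suppose there is no negative eigenvalue. If $q=p$, the $s_i$ are the $p$ largest eigenvalues of $A$. If $q<p$, all $t_j$ are negative. In either case the $s_i$ are the numbers $\max\{\mu-\lambda_i,0\}$, $i\le p$. These critical points form a single orbit, which must be the set of global minimisers. □

By (a) and Taylor expansion normal to the orbits, there is a constant $K$ such that, near each critical orbit $\mathcal O$,

$$|F(X)-F(\mathcal O)|\le K\|G(X)\|^2.\tag{5}$$

The rate analysis uses the sets

$$\Sigma_1=\{2\mu-\lambda_i-\lambda_j: i,j\le p\},\qquad \Sigma_2=\{\lambda_j-\lambda_i: i\le p<j\}$$

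and one further assumption, which is in force only where stated.

A4. $p<n$, $\lambda_p<\min\{\mu,\lambda_{p+1}\}$ and $\Sigma_1\cap\Sigma_2=\emptyset$.

The last condition excludes finitely many $\mu$. Under A4, the nonzero Hessian eigenvalues at a minimiser form the set $\Sigma_1\cup\Sigma_2$.

## III. EXACT LINE SEARCH

### A. Iteration setup

Write $G_k=G(X_k)$, $F_k=F(X_k)$ and $r_k=\|G_k\|$.

*Definition 1 (Admissible sequence):* An *exact step* from a noncritical point $X_k$ is a step

$$X_{k+1}=X_k-\alpha_kG_k,\qquad \alpha_k>0,\qquad\langle G_{k+1},G_k\rangle=0.\tag{6}$$

A sequence of exact steps, stopped only if it reaches a critical point, is *admissible* if there is a $c>0$ such that, at every step,

$$F_k-F_{k+1}\ge c\,\alpha_kr_k^2.\tag{7}$$

Let $h(\alpha)=F(X_k-\alpha G_k)$ and let $\alpha$ be its first positive local minimiser. The cubic $h'$ is nonpositive on $[0,\alpha]$, and Simpson's rule is exact for cubics, so

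$$h(0)-h(\alpha)=-\tfrac{\alpha}{6}\big(h'(0)+4h'(\alpha/2)+h'(\alpha)\big)\ge\tfrac16\alpha r_k^2 .$$

This choice is therefore always admissible. So is the following safeguarded form of the rule in [1]: fix $c\in(0,1/6]$, take a global minimiser of $h$ on $(0,\infty)$ if it satisfies (7), and take the first local minimiser otherwise.

For an infinite admissible sequence, define

$$\omega_k=G_k/r_k,\qquad m_k=1/\alpha_k,\qquad b_k=m_kr_{k+1}/r_k .$$

Let $B(X,\alpha)=\int_0^1H(X-t\alpha G(X))\,dt$ and $B_k=B(X_k,\alpha_k)$. Then $G_{k+1}=(I-\alpha_kB_k)G_k$, which gives

$$B_k\omega_k=m_k\omega_k-b_k\omega_{k+1},\qquad m_k=\langle\omega_k,B_k\omega_k\rangle.\tag{8}$$

*Lemma 1:* An infinite admissible sequence converges to a critical point $X_*$. Its step sizes lie in a compact subset of $(0,\infty)$, and for some $\theta<1$,

$$r_{k+j}=O(\theta^jr_k),\qquad\|X_k-X_*\|=O(r_k)\qquad(j,k\ge0).\tag{9}$$

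If $F_0$ is sufficiently close to $\min F$, the constants depend only on $A$, $p$ and $c$.

*Proof:* Let $L$ bound the Hessian on the convex hull of $\{F\le F_0\}$. By (8), $\alpha_k\ge1/L$. Thus (7) implies that $r_k\to0$ and that $F_k$ decreases to a critical value $F_*$. For large $k$, (5) yields

$$(c/L)r_k^2\le c\,\alpha_kr_k^2\le F_k-F_{k+1}\le F_k-F_*\le Kr_k^2 .$$

Hence $\alpha_k\le K/c$, the error $F_k-F_*$ is comparable to $r_k^2$, and each step multiplies this error by at most $1-c/(LK)$. This gives the first estimate, and summing the step lengths gives the second. If $F_0$ is close to $\min F$, the inequalities hold from $k=0$. □

A global minimiser of $h$ does at least as well as the first local one, so it decreases $F$ by at least $r_k^2/(6L)$. The rule of [1] without a safeguard therefore produces an admissible sequence whenever its step sizes remain bounded.

### B. Preimages of null sets

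As in [9], [10], local information will be made global by pulling back null sets. Here this has to be done for all roots of the cubic.

*Proposition 2:* If $E$ is null, so is the set of points from which some exact step leads into $E$.

*Proof:* Abbreviate $G=G(X)$, $H=H(X)$ and $G_+=G(X-\alpha G)$. Consider the polynomials in $(X,\alpha)$

$$\phi=\langle G_+,G\rangle,\qquad \psi=\partial_\alpha\phi\cdot\det(I-\alpha H)\cdot\langle G_+,\operatorname{adj}(I-\alpha H)G\rangle .$$

For $G\ne0$, $\phi$ is a cubic in $\alpha$ with leading coefficient $-\|G^TG\|^2$.

At a real point where $\phi=0$ and $\psi\ne0$, the root continues to a smooth function $\alpha(X)$. The map $T(X)=X-\alpha(X)G(X)$ is then a local diffeomorphism. To see this, suppose $DT\,\eta=0$. Then $(I-\alpha H)\eta=\sigma G$ for a scalar $\sigma$. Differentiating $\langle G(T(X)),G(X)\rangle=0$ gives $\langle G_+,H\eta\rangle=0$. Therefore

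$$0=\langle G_+,\alpha H\eta+\sigma G\rangle=\langle G_+,\eta\rangle=\sigma\langle G_+,(I-\alpha H)^{-1}G\rangle,$$

so $\sigma=0$ and $\eta=0$.

It now suffices to find one noncritical $X$ at which $\phi$ and $\psi$ have no common complex root. Their resultant in $\alpha$ is then a nonzero polynomial in $X$. Away from its zero set, all exact steps are described by countably many local diffeomorphisms, and the proposition follows.

For $x\in\mathbb R^n$ put $M_j=x^TA^jx$. Choose $x$ such that

$$M_3\ne0,\qquad M_1M_3\ne M_2^2,\qquad M_3\ne a_iM_2\ \text{ for all eigenvalues } a_i\text{ of }A .$$

Each condition excludes the zero set of a nonzero polynomial, because $A$ is invertible and not scalar. For the middle condition, note that in an eigenbasis

$$M_1M_3-M_2^2=\sum_{i<j}a_ia_j(a_i-a_j)^2x_i^2x_j^2 .$$

Take $X=\tau xv^T$ with $\|v\|=1$ and let $\tau\to0$. Then $G=-\tau Axv^T+O(\tau^3)$, and $H$ tends to left multiplication by $-A$. Inner products are extended bilinearly for complex $\alpha$.

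For bounded $\alpha$, $\tau^{-2}\phi\to M_2+\alpha M_3$. One root therefore tends to $-M_2/M_3$. Along this root, $I-\alpha H$ tends to the invertible operator $I-(M_2/M_3)A$, and

$$\tau^{-2}\langle G_+,(I-\alpha H)^{-1}G\rangle\to M_2\ne0 .$$

For $\alpha=\beta/\tau$, one has $G_+\to(\beta^3M_2A-\beta A^2)xv^T$ and $\tau^{-1}\phi\to\beta M_3-\beta^3M_2^2$. The other two roots therefore satisfy $\tau\alpha\to\beta=\pm\sqrt{M_3}/M_2$. Along them, $\tau(I-\alpha H)$ tends to the invertible operator $\beta A$, and

$$\tau^{-2}\langle G_+,(I-\alpha H)^{-1}G\rangle\to M_2-M_1M_3/M_2\ne0 .$$

For small $\tau>0$ the three roots are distinct, so $\psi$ vanishes at none of them. □

### C. Asymptotic form of the iteration

From now on, $H$ without an argument denotes $H(X_*)$. By (8) and (9),

$$H\omega_k=m_k\omega_k-b_k\omega_{k+1}+O(r_k).\tag{10}$$

The next lemma carries the summable error in (10) through the classical two-cycle argument for quadratics [11], [12], [15].

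*Lemma 2:* For an infinite admissible sequence, $b=\lim b_k$ exists.

(a) If $b=0$, then $r_{k+1}=O(r_k^2)$ and $(H-m_k)\omega_k=O(r_k)$.

(b) If $b>0$, then $(\omega_{2k},\omega_{2k+1},m_{2k},m_{2k+1})$ has a limit $(\omega,\omega',m,m')$. The vectors $\omega,\omega'$ span an $H$-invariant plane with eigenvalues $0<\nu_1<\nu_2$, and for all $z$,

$$(m-z)(m'-z)=b^2-(z-\nu_1)(\nu_2-z).\tag{11}$$

*Proof:* Evaluate $\langle H\omega_k,\omega_{k+1}\rangle=\langle\omega_k,H\omega_{k+1}\rangle$ with (10). This gives $b_k=b_{k+1}\langle\omega_k,\omega_{k+2}\rangle+O(r_k)$, or equivalently

$$b_{k+1}-b_k=\tfrac12b_{k+1}\|\omega_{k+2}-\omega_k\|^2+O(r_k).$$

The $b_k$ are bounded by (8), and $\sum_{j\ge k}r_j=O(r_k)$. Hence $b$ exists and $b_k\le b+O(r_k)$. This proves (a).

If $b>0$, the same identity gives $\omega_{k+2}-\omega_k\to0$, and so $m_{k+2}-m_k\to0$. Every accumulation point of the quadruples satisfies

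$$H\omega=m\omega-b\omega',\qquad H\omega'=m'\omega'-b\omega .$$

Thus (11) holds for two eigenvalues $\nu_1<\nu_2$ of $H$, with $\nu_1<m<\nu_2$. This leaves finitely many possibilities for $(m,m')$. Since its increments tend to zero, $(m_{2k},m_{2k+1})$ converges.

Next, $r_{k+2}/r_k\to b^2/(mm')$, and this limit is below one by (9). Hence $\nu_1\nu_2=mm'-b^2>0$. As $\nu_1+\nu_2=m+m'>0$, both eigenvalues are positive.

Let $\Pi_z$ be the eigenprojector of $H$ for an eigenvalue $z$. Applying (10) twice gives

$$\Pi_z\omega_{k+2}=\frac{(m_k-z)(m_{k+1}-z)}{b_kb_{k+1}}\,\Pi_z\omega_k+O(r_k).\tag{12}$$

For $z=\nu_1,\nu_2$, the norm of $\Pi_z\omega_{2k}$ has a positive limit determined by $m$, and the factor in (12) tends to one. The direction of $\Pi_z\omega_{2k}$ therefore has summable increments. All other components tend to zero. Thus $\omega_{2k}$ converges, and by (10) so does $\omega_{2k+1}$. □

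## IV. LOCAL STABILITY OF LIMITS

The following consequence of the Lebesgue density theorem is used twice. A set $E$ is null if each of its points is the vertex of a nonempty open cone which misses $E$ near that point. No measurability is required, because the density theorem holds for outer measure.

*Lemma 3:* There is a null set $\mathcal N_1$ containing an iterate of every infinite admissible sequence for which $b>0$ and $H$ has an eigenvalue $\nu\ne0$ with

$$(\nu-\nu_1)(\nu_2-\nu)\notin[0,2b^2].\tag{13}$$

*Proof:* Fix the limit $\zeta=(X_*,\omega,\omega',m,m')$ of such a sequence. The iteration becomes smooth if the gradient direction is treated as an independent variable $w$. Since $B(X_*,\alpha)=H$, the equation

$$\alpha\langle w,B(X,\alpha)w\rangle=\|w\|^2$$

has a smooth, locally unique solution $\alpha$ near $1/m$ for $(X,w)$ near $(X_*,\omega)$. With this $\alpha$, set

$$\Phi(X,w)=\left(X-\alpha G(X),\ \frac{(I-\alpha B(X,\alpha))w}{\|(I-\alpha B(X,\alpha))w\|}\right).$$

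The denominator equals $b/m>0$ at the base point. Define $\Phi'$ in the same way near $(X_*,\omega')$. Then $\Psi=\Phi'\circ\Phi$ is smooth and fixes $(X_*,\omega)$.

Let $e$ be a unit eigenvector for $\nu$. By (13), $\nu\ne\nu_1,\nu_2$, so $e$ is orthogonal to $\omega$ and $\omega'$. The derivatives of both step sizes in the direction $(0,e)$ therefore vanish, and

$$D\Psi(X_*,\omega)(0,e)=\frac{(m-\nu)(m'-\nu)}{b^2}\,(0,e).$$

By (11) and (13), this eigenvalue has modulus greater than one.

Split vectors as $v=v^u+v^{cs}$ according to the eigenvalues of $D\Psi(X_*,\omega)$ of modulus $>1$ and $\le1$. In adapted norms, this derivative stretches $v^u$ by at least $\kappa_1$ and $v^{cs}$ by at most $\kappa_2$, where $\kappa_1>\kappa_2>1$. On a small ball $U$ about the fixed point, $\Psi$ consequently preserves and expands differences lying in the open cone

$$\mathcal K=\{v:\|v^u\|>\|v^{cs}\|\}.$$

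Two points whose forward orbits stay in $U$ cannot differ by an element of $\mathcal K$.

For noncritical $X$ let $\iota(X)=(X,G(X)/\|G(X)\|)$. Let $E_\zeta$ be the set of $X$ for which the $\Psi$-orbit of $\iota(X)$ stays in $U$. Direct differentiation shows that

$$\nu^{-1}\|G(X)\|\,D\iota(X)e\to(0,e)\quad\text{as }\iota(X)\to(X_*,\omega).$$

For $U$ small enough, $D\iota(X)e\in\mathcal K$ at every $X\in E_\zeta$. A narrow cone about $e$ with vertex $X$ then misses $E_\zeta$ near $X$. Hence $E_\zeta$ is null.

By local uniqueness of the step sizes, $\zeta$ has an open neighbourhood $V_\zeta$ with the following property. Whenever $(X_k,\omega_k,\omega_{k+1},m_k,m_{k+1})\in V_\zeta$, the pair $(X_k,\omega_k)$ lies in $U$ and $\Psi$ maps it to $(X_{k+2},\omega_{k+2})$. Any sequence whose limit lies in $V_\zeta$ thus has an iterate in $E_\zeta$. By Lindelöf's lemma, countably many $V_\zeta$ cover all the limits in question. Let $\mathcal N_1$ be the union of the corresponding $E_\zeta$. □

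For $b=0$ the map $\Phi$ is singular, and the speed of convergence has to replace smoothness.

*Lemma 4:* There is a null set $\mathcal N_2$ containing an iterate of every infinite admissible sequence for which $b=0$ and $H$ has an eigenvalue $\nu\ne0$ with $\liminf|m_k-\nu|>0$.

*Proof:* By Proposition 1, only finitely many $\nu$ can occur. Fix one of them and an integer $J\ge2$. Numbers $\varepsilon,\vartheta\in(0,1)$ will be chosen depending only on $A,p,\nu,J$. Let $E$ consist of the initial points of infinite admissible sequences for which there is a unit vector $e$ with $H(X_*)e=\nu e$ and, for all $k\ge0$,

$$\begin{gathered}\|X_k\|\le J,\qquad\alpha_k\le J,\qquad|1-\alpha_k\nu|\ge1/J,\\ r_k+\|X_k-X_*\|+|\langle e,\omega_k\rangle|\le\varepsilon\vartheta^k.\end{gathered}\tag{14}$$

A sequence as in the lemma has $r_{k+1}=O(r_k^2)$ and $\langle e,\omega_k\rangle=O(r_k)$ by Lemma 2(a). For suitable $J$, some tail of it therefore satisfies (14), whatever $\varepsilon$ and $\vartheta$ are. It remains to show that $E$ is null.

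Compare two sequences satisfying (14), marking the second with primes. The vector $e$ belongs to the first. Put $\Delta_k=X_k'-X_k$ and $\delta=\|\Delta_0\|>0$. Implied constants below depend only on $A,p,\nu,J$.

One has $\|\omega_k'-\omega_k\|\le2\|G_k'-G_k\|/r_k$ and $\|B_k'-B_k\|=O(\|\Delta_k\|+\|\Delta_{k+1}\|)$. Hence (8) gives

$$r_k|\alpha_k'-\alpha_k|=O(\|\Delta_k\|+r_k\|\Delta_{k+1}\|).$$

Insert this into

$$\Delta_{k+1}=\Delta_k-\alpha_k'(G_k'-G_k)-(\alpha_k'-\alpha_k)r_k\omega_k .$$

For small $\varepsilon$, it follows that $\|\Delta_{k+1}\|\le M\|\Delta_k\|$, with $M\ge J$ independent of $\varepsilon$ and $\vartheta$. Choose $\vartheta=M^{-5}$ and put $\eta_k=(\varepsilon\vartheta^k+M^k\delta)M^k\delta$. Taylor's theorem and (14) now give

$$\begin{aligned}\langle e,G_k'-G_k\rangle&=\nu\langle e,\Delta_k\rangle+O(\eta_k),\\ \langle e,\Delta_{k+1}\rangle&=(1-\alpha_k'\nu)\langle e,\Delta_k\rangle+O(\eta_k).\end{aligned}\tag{15}$$

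Suppose $|\langle e,\Delta_0\rangle|>\delta/2$ and $\delta<\varepsilon$. Let $k$ be the largest integer with $M^{3k}\delta\le\varepsilon$. Then $\sum_{j\le k}J^j\eta_j\le4\varepsilon\delta$. Iterating (15) yields

$$J^k\|G_k'-G_k\|\ge\big(|\nu|/2-O(\varepsilon)\big)\delta\ge|\nu|\delta/4,$$

once $\varepsilon$ is fixed small enough. By (14), the left side is at most $2\varepsilon M^{-4k}$. Since $\delta>\varepsilon M^{-3k-3}$, this forces $M^{k-3}<8/|\nu|$, which fails for small $\delta$. A cone about $e$ with vertex $X_0$ therefore misses $E$ near $X_0$, and $E$ is null. □

At a saddle, a negative eigenvalue serves as $\nu$ in Lemma 4. The next lemma supplies such a $\nu$ at a minimiser.

*Lemma 5:* Assume A4. If an infinite admissible sequence converges to a minimiser and $b=0$, then $\liminf|m_k-\nu|>0$ for some $\nu\in\Sigma_1\cup\Sigma_2$.

*Proof:* By Lemmas 1 and 2(a), the distance from $m_k$ to $\Sigma_1\cup\Sigma_2$ tends to zero. Say that a large index $k$ has type 1 or type 2 according to which of these disjoint sets is nearer. It suffices to show that type 1 is followed by type 2 only finitely often. The type is then eventually constant, and any element of the other set serves as $\nu$.

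Suppose instead that, along a subsequence, $m_k\to\sigma_1\in\Sigma_1$ and $m_{k+1}\to\sigma_2\in\Sigma_2$. Work in an ordered eigenbasis of $C$ and split matrices into their top $p$ rows and bottom $n-p$ rows. Let $Y_k$ be the bottom block of $X_k$, and let $A_2$ be the corresponding diagonal block of $A$. With $\mathcal L_kY=YX_k^TX_k-A_2Y$, the following equations hold exactly:

$$G_k^{\rm bot}=\mathcal L_kY_k,\qquad Y_{k+1}=(I-\alpha_k\mathcal L_k)Y_k .$$

The Hessian $H$ respects the splitting. On the top block its spectrum lies in $\Sigma_1\cup\{0\}$. On the bottom block it equals $\lim\mathcal L_k$ and has spectrum $\Sigma_2$.

Lemma 2(a) therefore gives $G_{k+1}^{\rm top}=O(r_{k+1}^2)$. Along a further subsequence, $G_{k+1}^{\rm bot}/r_{k+1}$ tends to a unit eigenvector $w$ for $\sigma_2$. Since $\sigma_1\notin\Sigma_2$,

$$\frac{G_k^{\rm bot}}{r_{k+1}}=\mathcal L_k(I-\alpha_k\mathcal L_k)^{-1}\mathcal L_{k+1}^{-1}\frac{G_{k+1}^{\rm bot}}{r_{k+1}}\to\frac{w}{1-\sigma_2/\sigma_1}.$$

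The top blocks contribute only $O(r_k)$ to $\langle G_k,G_{k+1}\rangle/r_{k+1}^2$. This quotient thus tends to $(1-\sigma_2/\sigma_1)^{-1}\ne0$, contradicting (6). □

## V. MINOR SUBSPACE ITERATION

### A. Convergence

*Theorem 1:* Assume A1–A3. There is a null set $\mathcal N\subset\mathbb R^{n\times p}$, depending only on $C$, $\mu$ and $p$, such that every admissible sequence with $X_0\notin\mathcal N$ is infinite and converges at least R-linearly to a single global minimiser of (1). The solution of (2) from $X_0\notin\mathcal N$ exists for all $t\ge0$ and also converges to a global minimiser. If $\lambda_p<\mu$, the columns of either limit form a basis of a minor subspace of $C$.

*Proof:* The critical set is null, being the zero set of a nonzero polynomial map. Let $\mathcal N$ consist of the points from which finitely many exact steps, possibly none, can lead into the critical set or into $\mathcal N_1\cup\mathcal N_2$. Repeated use of Proposition 2 shows that $\mathcal N$ is null.

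An admissible sequence starting outside $\mathcal N$ is infinite. By Lemma 1, it converges R-linearly to a critical point. Suppose the Hessian there has an eigenvalue $\nu<0$. If $b>0$, then $\nu<\nu_1<\nu_2$, so (13) holds and the sequence meets $\mathcal N_1$. If $b=0$, then $|m_k-\nu|\ge|\nu|$ and the sequence meets $\mathcal N_2$. Both cases are excluded, so Proposition 1(b) gives the assertions about the iteration.

The argument for the flow is standard. Compact sublevel sets give existence for all $t\ge0$, and each solution approaches the critical set at some level $F_*$. Along a nonconstant solution, (5) eventually gives

$$\|\dot X\|\le-2\sqrt K\,\frac{d}{dt}\sqrt{F-F_*}.$$

Every solution therefore has finite length and converges. By [10, Theorem 2], if a $C^1$ map has an almost everywhere invertible derivative, then only a null set of points converges to fixed points at which the derivative has an eigenvalue of modulus greater than one. Apply this to the time-one map, add the resulting set to $\mathcal N$, and use Proposition 1(b). □

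The last paragraph proves Conjecture 1 of [1] without its assumption of distinct eigenvalues. It is included for completeness; see [6] for closely related results on the flow.

### B. Convergence rate

Under A4, the extreme nonzero Hessian eigenvalues at a minimiser are

$$\nu_-=\min\{\lambda_{p+1}-\lambda_p,\ 2(\mu-\lambda_p)\},\qquad\nu_+=\max\{\lambda_n-\lambda_1,\ 2(\mu-\lambda_1)\}.$$

Put $\gamma=\max_{\nu\in\Sigma_1\cup\Sigma_2}(\nu-\nu_-)(\nu_+-\nu)$ and

$$\mathcal I=\left[\frac{\gamma}{\gamma+2\nu_-\nu_+},\ \Big(\frac{\nu_+-\nu_-}{\nu_++\nu_-}\Big)^2\right].$$

This is the interval known for a positive definite quadratic with spectrum $\Sigma_1\cup\Sigma_2$ [11], [13], [14]. The next theorem shows that it also governs the nonconvex cost (1).

*Theorem 2:* Assume A1–A4, and let $f_*=\min f$.

(a) Every admissible sequence with $X_0\notin\mathcal N$ satisfies $1/\alpha_k+1/\alpha_{k+1}\to\nu_-+\nu_+$. Its convergence factor

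$$R=\lim_{k\to\infty}\frac{f(X_{k+1})-f_*}{f(X_k)-f_*}$$

exists, is strictly positive, and belongs to $\mathcal I$.

(b) For the first local minimiser rule, every neighbourhood of every point of $\mathcal I$ contains $R$ for a set of initial matrices of positive measure.

*Proof:* (a) Lemmas 4 and 5 exclude $b=0$. Lemma 3 then gives

$$0\le(\nu-\nu_1)(\nu_2-\nu)\le2b^2\qquad\text{for all }\nu\in\Sigma_1\cup\Sigma_2 .$$

Hence $\nu_1=\nu_-$, $\nu_2=\nu_+$ and $b^2\ge\gamma/2$. By (11),

$$m+m'=\nu_-+\nu_+,\qquad mm'=b^2+\nu_-\nu_+,$$

and so $b^2\le(\nu_+-\nu_-)^2/4$.

Taylor's theorem and (10) give $F_k-F_{k+1}=\frac12\alpha_kr_k^2(1+O(r_k))$. The ratio of consecutive decreases is therefore asymptotic to $b_k^2/(m_km_{k+1})$. Their tail sums have the same limiting ratio, so

$$R=\frac{b^2}{b^2+\nu_-\nu_+}.\tag{16}$$

The bounds on $b$ prove (a).

(b) Fix $\bar b>0$ with $\gamma/2<\bar b^2\le(\nu_+-\nu_-)^2/4$. Under (16), these values give a dense subset of $\mathcal I$. It suffices to make $b$ arbitrarily close to $\bar b$ on a set of positive measure.

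Take a minimiser $\bar X$. Choose a unit vector $\bar\omega$ whose components in the eigenspaces of $H(\bar X)$ for $\nu_-$ and $\nu_+$ have squared norms $t$ and $1-t$, where $t(1-t)(\nu_+-\nu_-)^2=\bar b^2$. Solve $H(\bar X)\xi=\bar\omega$. For small $\tau>0$, consider any $X_0\notin\mathcal N$ within distance $\tau^2$ of $\bar X+\tau\xi$.

The constants in (9) and (10) are uniform over these sequences. In particular, $\sum r_k=O(\tau)$ and $X_*=\bar X+O(\tau)$. The Hessians at $X_*$ and $\bar X$ have the same spectrum, so their eigenprojectors differ by $O(\tau)$. Let $d_k$ be the distance from $\omega_k$ to the sum of the eigenspaces of $H$ for $\nu_-$ and $\nu_+$. Then $d_0=O(\tau)$ and $b_0=\bar b+O(\tau)$.

A vector in that sum which is not an eigenvector generates an invariant plane. If $d_k$ and the errors in (10) were zero, one would therefore have $b_{k+2}=b_{k+1}=b_k$ and

$$(m_k-\nu)(m_{k+1}-\nu)=b_k^2-(\nu-\nu_-)(\nu_+-\nu).$$

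By smooth dependence, these identities hold up to $O(d_k+r_k)$ while $d_k$, $r_k$ and $|b_k-\bar b|$ are small. For an eigenvalue $\nu$ strictly between $\nu_-$ and $\nu_+$, the factor in (12) is then close to

$$1-(\nu-\nu_-)(\nu_+-\nu)/\bar b^2\in(-1,1).$$

The component of $\omega_k$ in $\ker H$ is $O(r_k)$, because $G_k=H(X_k-X_*)+O(r_k^2)$. Consequently there are $\eta>0$ and $\theta_1<1$, independent of small $\tau$, such that $d_k+|b_k-\bar b|\le\eta$ implies

$$d_{k+2}\le\theta_1d_k+O(r_k),\qquad|b_{k+2}-b_k|=O(d_k+r_k).$$

Summing these inequalities over even indices shows inductively that, for small $\tau$, the condition persists, $\sum d_{2k}=O(\tau)$, and $b=\bar b+O(\tau)$. □

## VI. RELATION TO THE OJA MAJOR SUBSPACE FLOW

The linear transformation in [1, Theorem 1] commutes with discretisation. It therefore provides Oja's subspace rule with a step size that requires neither eigenvalue bounds nor renormalisation.

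*Corollary 1:* Let $A$ be symmetric, positive definite and not a multiple of the identity. Consider

$$Z_{k+1}=Z_k+\alpha_k(I-Z_kZ_k^T)AZ_k,$$

where $\alpha_k$ is the first positive local minimiser of $\frac14\|Z^TAZ\|^2-\frac12\|AZ\|^2$ along the search line. For almost every $Z_0\in\mathbb R^{n\times p}$, the iterates converge at least R-linearly to an orthonormal basis of an invariant subspace for the $p$ largest eigenvalues of $A$.

*Proof:* Take any $\mu>0$ and put $C=\mu I-A$, so that A1–A3 hold. The substitution $X=A^{1/2}Z$ turns the iteration into (6) and the line search function into $F$, up to a constant. By Theorem 1, for almost every $Z_0$ the limit is a minimiser $X_*=\sum_{i\le p}\sqrt{s_i}\,u_iv_i^T$. Here $Au_i=s_iu_i$ and the $s_i$ are the $p$ largest eigenvalues of $A$. Thus $Z_k\to\sum_{i\le p}u_iv_i^T$. □

For an indefinite matrix, major subspaces are obtained as in [1] by applying the results to $-C$, with the assumptions on $\mu$ referred to that matrix.

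## VII. CONCLUSION

Under A1–A3 and $\mu>\lambda_p$, steepest descent on (1) with admissible exact steps computes a minor subspace from almost every initial matrix. Under A4 its convergence is almost always exactly linear, and the essential range of the convergence factor is known. The rates are asymptotic and do not bound the time spent near saddles. Three cases are not covered: a penalty parameter equal to an eigenvalue, global line search without a safeguard when its step sizes are unbounded, and the Polak-Ribière iteration also used in [1].
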